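# iLSTD: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Geramifard, Bowling, Zinkevich, and Sutton for iLSTD($\lambda$), an incremental least-squares method for policy evaluation. The theorem concerns a random linear iteration whose coefficients may converge arbitrarily slowly and whose step sizes need not be square summable. Both difficulties are handled by one potential function, a high power of the distance to a small ball around the solution. We obtain three results: (1) the general theorem under its original assumptions, from an elementary inequality and one use of supermartingale convergence; (2) the convergence of iLSTD($\lambda$) in continuing and episodic tasks; and (3) a short proof of a recent theorem on nonlinear stochastic approximation, without its monotonicity condition on the step sizes.

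## 1 Introduction

Policy evaluation is the task of estimating, from experience, the long-run reward that a fixed policy will earn. This paper concerns the convergence of one online method for this task when the estimate is linear in a set of features.

Temporal difference (TD) learning [Sutton, 1988] makes one cheap update per transition. Least-squares TD (LSTD) [Bradtke and Barto, 1996; Boyan, 2002] collects all transitions into a linear system and solves it. iLSTD [Geramifard *et al.*, 2006] keeps that system but adjusts only a few coordinates of the solution at a time. Geramifard and colleagues [2007] added eligibility traces and proved convergence for randomly chosen coordinates, by way of a general theorem on random linear iterations.

The textbook argument with the squared error does not prove that theorem, for two reasons. The coefficients converge at no prescribed rate, so the bias they cause need not be summable. Also, the step sizes may decay like $t^{-\mu}$ for any $\mu>0$, so the variance terms need not be summable. Small $\mu$ matters in practice: the schedule in the original experiments corresponds to $\mu=0.1$. Such slow decay is usually treated by combining higher moment estimates with a comparison to a differential equation over blocks of time [Benaïm, 1999; Lauand and Meyn, 2024].

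Two recent papers come closest to a direct treatment. Liu and colleagues [2026] remove a non-summable error by using the squared distance to an interval as a potential, but they require square-summable steps. Nguyen and colleagues [2026] allow non-increasing steps whose $p$th powers are summable, but they require unbiased updates. For $p>2$ they also need an auxiliary projected process and a bootstrap argument.

Here we combine the truncation of the first paper with the $p$th power of the second, and the combination does two jobs. First, the truncation removes the bias. Second, it keeps the restoring drift bounded away from zero, so that a first-order expansion suffices for every $p$. The proof examines a single step of the iteration and needs no preliminary bound on the iterates.

## 2 Background

Fix a policy in a finite Markov decision process with discount rate $\gamma\in[0,1]$, and let $s_1,r_2,s_2,r_3,\ldots$ be the states and rewards it generates. In an episodic task we join the episodes end to end, drawing each initial state independently from a fixed distribution. Put $\gamma_{t+1}=0$ if the transition out of $s_t$ ends an episode, and $\gamma_{t+1}=\gamma$ otherwise [*e.g.*, see White, 2017]. The value of state $s$ is approximated by $\boldsymbol\phi(s)^T\boldsymbol\theta$ with $\boldsymbol\theta\in\mathbb R^n$, and we write $\boldsymbol\phi_t=\boldsymbol\phi(s_t)$.[1]

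We make the usual standing assumptions for linear TD learning. The chain $(s_t)$ is irreducible. The matrix $\boldsymbol\Phi$ with rows $\boldsymbol\phi(s)^T$ has independent columns. Either $\gamma<1$, or the task is episodic and episodes end with probability 1. These assumptions are needed only for the application to iLSTD($\lambda$).

### 2.1 TD and Least-Squares TD

For $\lambda\in[0,1]$, the eligibility trace is $\mathbf z_t=\lambda\gamma_t\mathbf z_{t-1}+\boldsymbol\phi_t$, starting from $\mathbf z_1=\boldsymbol\phi_1$. The first $t$ TD($\lambda$) updates, all evaluated at $\boldsymbol\theta$, add up to $\mathbf b_t-\mathbf A_t\boldsymbol\theta$, where

$$
\mathbf A_t=\sum_{i=1}^t\mathbf z_i(\boldsymbol\phi_i-\gamma_{i+1}\boldsymbol\phi_{i+1})^T,\qquad \mathbf b_t=\sum_{i=1}^t\mathbf z_i r_{i+1}.
$$

LSTD($\lambda$) returns $\mathbf A_t^{-1}\mathbf b_t$. The *TD($\lambda$) solution* is the zero of the long-run mean update $\lim_t(\mathbf b_t-\mathbf A_t\boldsymbol\theta)/t$. It is the limit identified in the convergence theorems for TD($\lambda$) [Bertsekas and Tsitsiklis, 1996; Tsitsiklis and Van Roy, 1997].

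### 2.2 iLSTD

After observing transition $t$, iLSTD($\lambda$) performs $m$ coordinate updates. Each selects an index $j$ and sets

$$
\boldsymbol\theta\leftarrow\boldsymbol\theta+\alpha_t\,\mathbf e_j\mathbf e_j^T(\mathbf b_t-\mathbf A_t\boldsymbol\theta),\tag{1}
$$

where $\mathbf e_j$ is the $j$th standard basis vector. The step size $\alpha_t\ge0$ may depend on the transitions seen so far. Under *uniform random selection*, the indices are uniform on $\{1,\ldots,n\}$ and independent of each other and of the trajectory.

### 2.3 Supermartingale Convergence

The main proof uses one outside result, the standard tool of the square-summable theory.

**Theorem 1** [Robbins and Siegmund, 1971] *Let $Z_t$, $W_t$, and $X_t$ be finite nonnegative random variables adapted to a filtration $(F_t)$. Suppose that, with probability 1, $\sum_tX_t<\infty$ and*

$$
\mathbf E[Z_{t+1}\mid F_t]\le Z_t-W_t+X_t\quad\text{for all }t.
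$$

*Then, with probability 1, $Z_t$ has a finite limit and $\sum_tW_t<\infty$.*

It follows in a few lines from the convergence of nonnegative supermartingales.[2]

## 3 The New Potential Function

Given $\epsilon>0$, let

$$
\rho(\mathbf x)=(\|\mathbf x\|-\epsilon)^+
$$

be the distance from $\mathbf x$ to the ball of radius $\epsilon$ about the origin. Our potential is $\rho^p$ for a suitable $p>1$.[3] Let $\mathbf u(\mathbf x)=\mathbf x/\|\mathbf x\|$, with $\mathbf u(\mathbf 0)=\mathbf e_1$. The point $\mathbf x-\rho(\mathbf x)\mathbf u(\mathbf x)$ lies in the ball, so for every step $\mathbf h$,

$$
\rho(\mathbf x+\mathbf h)\le\|\rho(\mathbf x)\mathbf u(\mathbf x)+\mathbf h\|.\tag{2}
$$

We expand the $p$th power of the right side to first order.

**Lemma 1** *For each $p>1$ and $\delta>0$ there is a $K$ such that, for all $a\ge0$, all unit vectors $\mathbf u$, and all $\mathbf h$,*

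$$
\|a\mathbf u+\mathbf h\|^p\le a^p+p\,a^{p-1}\big(\mathbf u^T\mathbf h+\delta\|\mathbf h\|\big)+K\|\mathbf h\|^p.
$$

**Proof** If $a=0$, any $K\ge1$ works. Otherwise, scale and rotate so that $a=1$ and $\mathbf u=\mathbf e_1$. The function $\|\cdot\|^p$ has gradient $p\mathbf u$ at $\mathbf u$. Hence there is an $\eta>0$ such that the inequality holds for $\|\mathbf h\|\le\eta$ even without its last term. For $\|\mathbf h\|>\eta$,

$$
\|\mathbf u+\mathbf h\|^p-p\,\mathbf u^T\mathbf h\le(1+\|\mathbf h\|)^p+p\|\mathbf h\|\le K\|\mathbf h\|^p
$$

with $K=(1+1/\eta)^p+p\,\eta^{1-p}$. $\qquad\square$

The term $\delta\|\mathbf h\|$ is of first order in the step size, so the drift must absorb it. Near the solution this would fail, because the drift vanishes there. Outside the ball, however, the mean inward motion will be at least a fixed fraction of the largest possible step. Inside the ball, the factor $a^{p-1}$ is zero.

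## 4 Convergence

The model of Geramifard and colleagues [2007] is the iteration

$$
\mathbf y_{t+1}=\mathbf y_t+\beta_t\mathbf R_t(\mathbf C_t\mathbf y_t+\mathbf d_t),\tag{3}
$$

with step sizes $\beta_t\ge0$, random vectors $\mathbf y_t,\mathbf d_t\in\mathbb R^n$, and random $n\times n$ matrices $\mathbf C_t,\mathbf R_t$. Let $F_t$ be the history just before $\mathbf R_t$ is drawn, so that $\mathbf y_t$, $\mathbf C_t$, $\mathbf d_t$, and $\beta_t$ are $F_t$-measurable. Their assumptions are that, for some constants $\mathbf C^*$, $\mathbf d^*$, $M$, $v$, and $\mu>0$:

- A1. $\mathbf x^T\mathbf C^*\mathbf x<0$ for all $\mathbf x\ne\mathbf 0$ (symmetry is not required),
- A2. $\mathbf C_t\to\mathbf C^*$ almost surely,
- A3. $\mathbf d_t\to\mathbf d^*$ almost surely,
- A4. $\|\mathbf R_t\|\le M$ and $\mathbf E[\mathbf R_t\mid F_t]=\mathbf I$,
- A5. $\sum_t\beta_t=\infty$, and
- A6. $\beta_t<vt^{-\mu}$.

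The following is their main result, also numbered Theorem 2 in their paper.

**Theorem 2** *Under A1–A6, $\mathbf y_t\to\mathbf y^*=-(\mathbf C^*)^{-1}\mathbf d^*$ almost surely.*

**Proof** Fix $p>\max(1,1/\mu)$, so that $\sum_t\beta_t^p<\infty$ by A6. By A1, choose $c>0$ with $\mathbf u^T\mathbf C^*\mathbf u\le-3c$ for all unit vectors $\mathbf u$, and put $L=M(\|\mathbf C^*\|+c)$. Fix $\epsilon>0$ and write

$$
\mathbf x_t=\mathbf y_t-\mathbf y^*,\quad \mathbf g_t=\mathbf C_t\mathbf y_t+\mathbf d_t,\quad \mathbf h_t=\beta_t\mathbf R_t\mathbf g_t,\quad \rho_t=\rho(\mathbf x_t),\quad \mathbf u_t=\mathbf u(\mathbf x_t).
$$

Then $\mathbf x_{t+1}=\mathbf x_t+\mathbf h_t$ and $\rho_t+\epsilon=\max(\|\mathbf x_t\|,\epsilon)$.

By A2 and A3, both $\mathbf C_t-\mathbf C^*$ and $\mathbf C_t\mathbf y^*+\mathbf d_t$ tend to zero. So, almost surely, for all large $t$,

$$
\|\mathbf g_t-\mathbf C^*\mathbf x_t\|=\|(\mathbf C_t-\mathbf C^*)\mathbf x_t+\mathbf C_t\mathbf y^*+\mathbf d_t\|\le c(\rho_t+\epsilon).\tag{4}
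$$

The event that (4) holds at time $t$ belongs to $F_t$. On this event, A4 gives

$$
\|\mathbf h_t\|\le L\beta_t(\rho_t+\epsilon),\qquad\text{and}\qquad \mathbf u_t^T\mathbf E[\mathbf h_t\mid F_t]\le-2c\beta_t(\rho_t+\epsilon)\ \text{ if }\rho_t>0.\tag{5}
$$

Apply (2) and Lemma 1 with $\delta=c/L$, and take conditional expectations. With $K'=K(2L)^p$, we obtain on the same event

$$
\begin{aligned}
\mathbf E[\rho_{t+1}^p\mid F_t]&\le\rho_t^p-pc\beta_t\,\rho_t^{p-1}(\rho_t+\epsilon)+KL^p\beta_t^p(\rho_t+\epsilon)^p\\
&\le(1-pc\beta_t+K'\beta_t^p)\,\rho_t^p+K'\epsilon^p\beta_t^p.
\end{aligned}\tag{6}
$$

Since $\beta_t\to0$ and $p>1$, the coefficient of $\rho_t^p$ is eventually at most $1-c\beta_t$. Hence the $F_t$-measurable variable

$$
X_t=\big(\mathbf E[\rho_{t+1}^p\mid F_t]-(1-c\beta_t)\rho_t^p\big)^+
$$

is eventually at most $K'\epsilon^p\beta_t^p$. It is finite for every $t$, because $\rho_{t+1}\le\rho_t+\|\mathbf h_t\|$ and $\mathbf E[\|\mathbf h_t\|^p\mid F_t]<\infty$. Thus $\sum_tX_t<\infty$ almost surely.

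By Theorem 1 with $Z_t=\rho_t^p$ and $W_t=c\beta_t\rho_t^p$, the sequence $\rho_t^p$ converges and $\sum_t\beta_t\rho_t^p<\infty$. By A5 the limit is zero, so $\limsup_t\|\mathbf x_t\|\le\epsilon$ almost surely. Taking $\epsilon=1,\frac12,\frac13,\ldots$ completes the proof. $\qquad\square$

To apply the theorem to iLSTD($\lambda$), we need the limits of the LSTD statistics. These facts and the method of proof are standard [Bertsekas and Tsitsiklis, 1996; Tsitsiklis and Van Roy, 1997; Boyan, 2002], and we include the argument for completeness.

**Lemma 2** *Under the standing assumptions of Section 2, $\mathbf A_t/t$ and $\mathbf b_t/t$ converge almost surely to constants $\mathbf A^*$ and $\mathbf b^*$, and $\boldsymbol\theta^T\mathbf A^*\boldsymbol\theta>0$ for all $\boldsymbol\theta\ne\mathbf 0$.*

**Proof** Let $\mathbf D$ be the diagonal matrix of stationary probabilities and $\bar{\mathbf r}$ the vector of expected one-step rewards. Define $\mathbf Q$ by $(\mathbf Q\mathbf f)(s)=\mathbf E[\gamma_{t+1}\mathbf f(s_{t+1})\mid s_t=s]$. Because $\gamma<1$ or episodes end, $\mathbf Q^k\to\mathbf 0$, necessarily at a geometric rate.

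Substitute $\mathbf z_i=\sum_{k=0}^{i-1}\lambda^k\gamma_{i-k+1}\cdots\gamma_i\,\boldsymbol\phi_{i-k}$ into $\mathbf A_t/t$ and $\mathbf b_t/t$. For each fixed lag $k$, the ergodic theorem for finite Markov chains shows that the terms with that lag converge to

$$
\boldsymbol\Phi^T\mathbf D(\lambda\mathbf Q)^k(\mathbf I-\mathbf Q)\boldsymbol\Phi\qquad\text{and}\qquad\boldsymbol\Phi^T\mathbf D(\lambda\mathbf Q)^k\bar{\mathbf r}.\tag{7}
$$

If $\gamma<1$, the lags $k\ge N$ contribute $O(\gamma^N)$, uniformly in $t$. If $\gamma=1$, a term vanishes unless times $i-k$ and $i$ lie in the same episode. The lags $k\ge N$ then contribute at most a constant times $t^{-1}\sum_{j\le t}\ell_j^2\,1\{\ell_j>N\}$, where $\ell_j$ is the length of episode $j$. These lengths are i.i.d. with geometric tails, so this average converges to $\mathbf E[\ell_1^2\,1\{\ell_1>N\}]$, which tends to zero as $N\to\infty$. In both cases, $\mathbf A^*$ and $\mathbf b^*$ exist and equal the sums of (7) over $k\ge0$.

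By Jensen's inequality and stationarity, $\mathbf Q$ does not increase the norm $(\mathbf f^T\mathbf D\mathbf f)^{1/2}$. Let $\mathbf f=\boldsymbol\Phi\boldsymbol\theta\ne\mathbf 0$ and $k\ge1$. Cauchy–Schwarz gives $\mathbf f^T\mathbf D(\mathbf I-\mathbf Q^k)\mathbf f\ge0$. Equality would force $\mathbf Q^k\mathbf f=\mathbf f$, which is impossible because the powers of $\mathbf Q$ tend to zero. Finally, $\sum_{k\ge0}(\lambda\mathbf Q)^k(\mathbf I-\mathbf Q)$ equals $\mathbf I$ if $\lambda=1$ and $(1-\lambda)\sum_{k\ge0}\lambda^k(\mathbf I-\mathbf Q^{k+1})$ otherwise. Hence $\boldsymbol\theta^T\mathbf A^*\boldsymbol\theta>0$. $\qquad\square$

We use the correspondence of Geramifard and colleagues, counting each coordinate update as a round. If round $\tau$ follows transition $t=\lceil\tau/m\rceil$ and selects index $j$, set:

1. $\mathbf y_\tau$ to the value of $\boldsymbol\theta$ before the update,
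2. $\beta_\tau=t\alpha_t/n$,
3. $\mathbf C_\tau=-\mathbf A_t/t$ and $\mathbf d_\tau=\mathbf b_t/t$, and
4. $\mathbf R_\tau=n\,\mathbf e_j\mathbf e_j^T$.

This yields their Theorem 3, which we state with its implicit hypotheses written out.

**Theorem 3** *Suppose that the standing assumptions of Section 2 hold, that $\sum_tt\alpha_t=\infty$, and that $t\alpha_t<vt^{-\mu}$ for some $v,\mu>0$. Then, for every $\lambda\in[0,1]$ and $m\ge1$, iLSTD($\lambda$) with uniform random selection converges almost surely to the TD($\lambda$) solution $(\mathbf A^*)^{-1}\mathbf b^*$.*

**Proof** The correspondence turns (1) into (3). Lemma 2 gives A1–A3 with $\mathbf C^*=-\mathbf A^*$ and $\mathbf d^*=\mathbf b^*$. Uniform selection gives A4 with $M=n$. The conditions on $\alpha_t$ give A5 and, since $t\ge\tau/m$, also A6 with constant $vm^\mu$. Now apply Theorem 2. $\qquad\square$

The proof of Theorem 2 used linearity only to reach (5), so the same calculation applies to nonlinear iterations.

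**Theorem 4** *Let $\mathbf x_{t+1}=\mathbf x_t+\beta_t\boldsymbol\xi_t$, where $\mathbf x_t\in\mathbb R^n$ and $\beta_t\ge0$ are adapted to $(F_t)$. Suppose that $\sum_t\beta_t=\infty$ and $\sum_t\beta_t^p<\infty$ almost surely, for some $p>1$. Let $\Psi\ge0$ be differentiable, with*

$$
\Psi(\mathbf x+\mathbf h)\le\Psi(\mathbf x)+\nabla\Psi(\mathbf x)^T\mathbf h+\|\mathbf h\|^2\quad\text{for all }\mathbf x,\mathbf h.\tag{8}
$$

*If there are constants $B,c>0$ such that, for all $t$,*

$$
\mathbf E[\|\boldsymbol\xi_t\|^p\mid F_t]\le B^p\big(1+\sqrt{\Psi(\mathbf x_t)}\big)^p,\qquad \nabla\Psi(\mathbf x_t)^T\mathbf E[\boldsymbol\xi_t\mid F_t]\le-4c\,\Psi(\mathbf x_t),
$$

*then $\Psi(\mathbf x_t)\to0$ almost surely.*

**Proof** Fix $\epsilon>0$ and put $\sigma_t=\sqrt{\Psi(\mathbf x_t)}$, $\rho_t=(\sigma_t-\epsilon)^+$, and $\mathbf h_t=(\beta_t\boldsymbol\xi_t,0)\in\mathbb R^{n+1}$. Taking $\mathbf h=-\nabla\Psi(\mathbf x_t)/2$ in (8) shows that $\|\nabla\Psi(\mathbf x_t)\|\le2\sigma_t$. We can therefore append a nonnegative coordinate to $\nabla\Psi(\mathbf x_t)/(2\sigma_t)$, read as $\mathbf 0$ if $\sigma_t=0$, to form a unit vector $\mathbf u_t\in\mathbb R^{n+1}$.

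Now (8) says that $\sigma_{t+1}\le\|\sigma_t\mathbf u_t+\mathbf h_t\|$. Hence $\rho_{t+1}\le\|\rho_t\mathbf u_t+\mathbf h_t\|$, which replaces (2). The drift hypothesis gives the second half of (5). With $L=B(1+1/\epsilon)$, the first half holds in the form

$$
\mathbf E[\|\mathbf h_t\|\mid F_t]\le\mathbf E[\|\mathbf h_t\|^p\mid F_t]^{1/p}\le L\beta_t(\rho_t+\epsilon),
$$

which is all that (6) requires. The rest of the proof of Theorem 2 applies with $\sigma_t$ in place of $\|\mathbf x_t\|$. $\qquad\square$

## 5 Comparison with Earlier Proofs

The complete proof of Theorem 2 consists of inequality (2), Lemma 1, and the one-step estimate (6), followed by supermartingale convergence. It uses no concentration inequality, blocks of time, auxiliary iteration, or separate stability argument.

Geramifard and colleagues [2007] describe their proof as a close adaptation of the analysis of Bertsekas and Tsitsiklis [1996], and they defer it to supplementary material. We have not examined that supplement and make no line-by-line comparison with it.

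The argument closest in form to ours is that of Liu and colleagues [2026], who apply Theorem 1 to a squared truncation and finish as we do. Square summability restricts their argument to $\mu>1/2$. Replacing their expansion of a square by Lemma 1 covers every $\mu>0$.

The closest result for slowly decaying steps is Theorem 2.1 of Nguyen and colleagues [2026]. It does not cover Theorem 2, because it assumes a fixed mean update and non-increasing steps. The two methods can nevertheless be compared on the same statement. They assume a Lipschitz mean update, a smooth Lyapunov function with quadratic growth and proportional negative drift, and centered noise whose conditional $p$th moment is at most a constant times $1+\|\mathbf x_t-\mathbf x^*\|^p$, where $\mathbf x^*$ is the solution. Rescaling their Lyapunov function so that (8) holds gives the hypotheses of Theorem 4, and quadratic growth turns its conclusion into $\mathbf x_t\to\mathbf x^*$. Their theorem therefore follows without the division into $p\le2$ and $p>2$, the projected process, the bootstrap, or monotone steps.

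## 6 Conclusion

We proved the iLSTD convergence theorem under its original assumptions by following the $p$th power of the distance to a small ball. The ball absorbs the slowly vanishing error in the coefficients, and the power makes the remaining error summable. Assumption A6 entered only through $\sum_t\beta_t^p<\infty$, so its constant $v$ may be random. This accommodates schedules indexed by the number of episodes, such as the one in the original experiments, for which $p=11$ suffices.

The argument leaves two matters unsettled. It does not cover greedy feature selection, for which the inward drift in (5) can fail when $\mathbf C^*$ is not symmetric. It also gives no rate. When rates are known for $\mathbf C_t$ and $\mathbf d_t$, shrinking the ball over time may provide one.

## Footnotes

[1] Norms are Euclidean for vectors and the induced operator norm for matrices. We write $a^+=\max(a,0)$.

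[2] Let $S_t=Z_t+\sum_{i<t}(W_i-X_i)$, and let $T$ be the first $t$ with $\sum_{i\le t}X_i>N$. Then $1\{Z_1\le N\}(N+S_{\min(t,T)})$ is a nonnegative supermartingale, so it converges. Almost surely, $Z_1\le N$ and $T=\infty$ for some integer $N$. Hence $Z_t+\sum_{i<t}W_i$ has a finite limit, which gives both conclusions.

[3] Truncation with exponent 2 is not new. Liu and colleagues [2026] use it, and to our recollection it goes back to proofs of Dvoretzky's theorem [Dvoretzky, 1956; Robbins and Siegmund, 1971]. Lemma 1 is a first-order analogue of the familiar inequality $\big||a+b|^p-|a|^p\big|\le\delta|a|^p+K|b|^p$ used by Brezis and Lieb [1983].

## References

[Benaïm, 1999] Michel Benaïm. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, pages 1–68. Springer, 1999.

[Bertsekas and Tsitsiklis, 1996] Dimitri P. Bertsekas and John N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

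[Boyan, 2002] Justin A. Boyan. Technical update: Least-squares temporal difference learning. *Machine Learning*, 49:233–246, 2002.

[Bradtke and Barto, 1996] Steven J. Bradtke and Andrew G. Barto. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 22:33–57, 1996.

[Brezis and Lieb, 1983] Haïm Brezis and Elliott Lieb. A relation between pointwise convergence of functions and convergence of functionals. *Proceedings of the American Mathematical Society*, 88:486–490, 1983.

[Dvoretzky, 1956] Aryeh Dvoretzky. On stochastic approximation. In *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, pages 39–55, 1956.

[Geramifard *et al.*, 2006] Alborz Geramifard, Michael Bowling, and Richard S. Sutton. Incremental least-squares temporal difference learning. In *Proceedings of AAAI*, pages 356–361, 2006.

[Geramifard *et al.*, 2007] Alborz Geramifard, Michael Bowling, Martin Zinkevich, and Richard S. Sutton. iLSTD: Eligibility traces and convergence analysis. In *Advances in Neural Information Processing Systems 19*, pages 441–448, 2007.

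[Lauand and Meyn, 2024] Caio Kalil Lauand and Sean Meyn. Revisiting step-size assumptions in stochastic approximation. arXiv:2405.17834, 2024.

[Liu *et al.*, 2026] Xinyu Liu, Zixuan Xie, and Shangtong Zhang. Extensions of Robbins-Siegmund theorem with applications in reinforcement learning. *Journal of Machine Learning Research*, 27, 2026. arXiv:2509.26442.

[Nguyen *et al.*, 2026] Hoang Huy Nguyen, Quang Nguyen, Anh Duc Nguyen, and Siva Theja Maguluri. Almost sure convergence of nonlinear stochastic approximation: An interplay of noise and step size. arXiv:2602.10580, 2026.

[Robbins and Siegmund, 1971] Herbert Robbins and David Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257. Academic Press, 1971.

[Sutton, 1988] Richard S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 3:9–44, 1988.

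[Tsitsiklis and Van Roy, 1997] John N. Tsitsiklis and Benjamin Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5):674–690, 1997.

[White, 2017] Martha White. Unifying task specification in reinforcement learning. In *Proceedings of the International Conference on Machine Learning*, 2017.
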